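# Dynamic Independent Component Extraction with Unknown Trajectory: Minimax Interference-to-Signal Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A moving circular Gaussian source cannot be extracted by a constant separating vector if its mixing vector may change arbitrarily. Extraction can become possible when the motion is exactly linear. We determine what happens between these extremes, when the trajectory is only known to have smoothness $\beta$.

We assume independent Gaussian samples, a fixed number of sensors, well-conditioned covariances, and a fixed neighborhood of the separating vector that designates the desired source. The unknown variances need no regularity. The background-to-source power ratio must fluctuate by at least $c_0\delta^\gamma$ on every time scale $\delta$, for a small constant $c_0$. For $N$ samples in $T$ blocks of length $N_b\ge1$, the minimax mean interference-to-signal ratio (ISR) has the order

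$$T^{-2(\beta-\gamma)}+N^{-\frac{\beta-\gamma}{\beta}}+(NN_b)^{-\frac{\beta-\gamma}{\beta+\gamma}}$$

if $\gamma<\beta$, and it stays bounded away from zero otherwise. One estimator attains this order up to logarithms, given only an upper bound on $\beta$. For $N_b=1$ and a local form of the fluctuation condition, we also find the minimax order when both the mixing and the separating vector move at bounded speed.

## 1. Introduction

Independent Component Extraction (ICE) recovers one source of interest (SOI) from a multichannel recording by using its independence from the background. For temporally independent circular Gaussian signals, the classical route is through changing variances [1]. With a static mixture, this route has a developed large-sample theory [2] and minimax theory [3].

Motion complicates matters, because a change of the observed covariance can come from a change of power or of position. In the Constant Separating Vector (CSV) model [4], the mixing vector is free on every block. A circular Gaussian SOI that is stationary within the blocks is then unidentifiable [5]. The remedy in [6] is to keep the mixing vector exactly constant over several sub-blocks with different variances. Čmejla, Koldovský, Kautský, and Adalı [7] instead let it blend two endpoints with known weights. For this model, called CvxCSV, they found that the Cramér-Rao-induced bound on the ISR can be finite for a non-stationary Gaussian SOI. Linearly varying mixing matrices had been studied by Yeredor [8]. These analyses prescribe the form of the motion, which a real source has no reason to follow.

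This paper replaces the prescribed motion by an unknown smooth trajectory. Under the assumptions of Section 2, we prove that uniformly consistent extraction is possible exactly when the power ratio is guaranteed to be rougher than the trajectory. We give matching upper and lower bounds on the ISR for every block length. They include $N_b=1$, where each sample has its own unknown position, variance, and background covariance. For bounded speed and $N_b=1$, we also quantify how much is gained by keeping the separating vector constant.

A related comparison of roughness is known in spatial regression, where a rough covariate can be distinguished from a smooth confounder. Datta and Stein [9] characterize estimability for stationary Gaussian fields, and Huang [10] gives minimax rates when the spectra are known. There, the rough function is observed. Here it is a latent, deterministic variance profile, and the threshold and rates are different.

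We use several established tools: Birgé's construction of estimators from pairwise tests [11], comparison across scales in the spirit of Lepski [12], and the lower-bound methods of Le Cam and Assouad with random-sign mixtures [13].

## 2. Model

### 2.1. Determined mixture with unknown trajectory

The $N=TN_b$ samples from $d\ge2$ sensors obey

$$x(n)=a_ts(n)+y(n),\qquad t=\lceil n/N_b\rceil .$$

All $s(n)$ and $y(n)$ are independent, zero-mean, and circular Gaussian. The SOI has variance $\sigma_t^2$, and the background has covariance $\sigma_t^2\mathbf M_t$. As in [4, 7], a separating vector $w$ satisfies

$$w^Ha_t=1,\qquad \mathbf M_tw=0 .$$

The observed covariance is $\mathbf C_t=\sigma_t^2(a_ta_t^H+\mathbf M_t)$. All these parameters are unknown.

Fix $K>1$ and $\varrho>0$, let $e_j$ be the $j$th coordinate vector, and put

$$\mathcal W=\{v\in\mathbb C^d: v_1=1,\ |v-e_1|\le\varrho\},\qquad \mathcal U=\{u\in\mathbb C^d:u_1=0,\ |u|=1\}.$$

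We assume throughout:

**(A1)** $K^{-1}\mathbf I\preceq\mathbf C_t\preceq K\mathbf I$ for all $t$.

**(A2)** $w\in\mathcal W$, and $|v^Ha_t-1|\le1/2$ for all $v\in\mathcal W$ and all $t$.

Assumption (A2) specifies which source is wanted. After a change of coordinates, $e_1$ plays the role of a coarse initial beamformer whose error does not shrink with $N$. Under (A1) and $w\in\mathcal W$, we have $|a_t|\le K^2$ and $\mathbf M_t\preceq K^2\mathbf I$. The gain condition in (A2) is therefore automatic when $\varrho\le1/(4K^2)$.

### 2.2. Identifiability between CSV and CvxCSV

Every $v\in\mathcal W$ explains the same covariances as a separating vector, with the trajectory

$$a_t(v)=\frac{\mathbf C_tv}{v^H\mathbf C_tv},\qquad a_t(w)=a_t .$$

This is why CSV is unidentifiable. Substituting for $\mathbf C_t$ gives

$$\frac{a_t(v)}{w^Ha_t(v)}=a_t+\frac{\mathbf M_tv}{a_t^Hv}. \tag{1}$$

Conversely, if $b_t$ denotes the right-hand side, then $a_t(v)=b_t/(v^Hb_t)$. All denominators are bounded away from zero.

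Let time be continuous for a moment, and let $a_t$ be Hölder of order $\beta$. By (1), the competing trajectory is Hölder of order $\beta$ if and only if $\mathbf M_tv$ is. Thus, when $\mathbf M_t$ is smooth, non-stationarity gives no identifiability among smooth trajectories. What matters is the roughness of $\mathbf M_t$.

### 2.3. Smoothness and roughness

Fix an integer $r\ge1$ and let $T\ge8r$. An integer scale $\ell$ is *admissible* if $1\le\ell\le T/(8r)$. We always write $\delta=\ell/T$.

For an array $F$ indexed by $1\le k\le\ell$ and $1\le t\le T-rk$, define

$$\langle F\rangle=\frac1{\ell T}\sum_{k,t}F_{t,k},\qquad \|F\|=\langle|F|^2\rangle^{1/2}.$$

For a sequence $f$, let $\Delta_kf_t=f_{t+k}-f_t$. Its averaged modulus of smoothness is $[f]_\ell=\|\Delta_k^rf_t\|$. We omit $\ell$ when it is clear. The same modulus computed within an index interval $J$, with $|J|$ in place of $T$, is denoted by $[f]_{\ell,J}$. Put

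$$\eta_\ell=[a]_\ell,\qquad \omega_\ell=\min_{u\in\mathcal U}\,[u^H\mathbf Mu]_\ell .$$

Here $u^H\mathbf M_tu$ is the background power in the direction $u$ divided by the SOI power.

For $0<\beta\le r$, $\gamma\ge0$, and positive constants $L,c_0$, the class $\mathcal P(\beta,\gamma)$ consists of the mixtures satisfying (A1), (A2), and

$$\eta_\ell\le L\delta^\beta,\qquad \omega_\ell\ge c_0\delta^\gamma\qquad\text{for all admissible }\ell. \tag{2}$$

The first condition covers Hölder trajectories, including bounded speed ($\beta=1$) and bounded acceleration ($\beta=2$). For $r=1$, the second is a lower bound on an averaged variogram. The exponent $\gamma=1/2$ is Brownian scaling, and $\gamma=0$ means fluctuations of constant size between neighboring blocks. No continuity of $\sigma_t^2$ or $\mathbf M_t$ is required.

Constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on $d,r,K,\varrho$. In Section 4, they may also depend on the parameters of the class. They never depend on $T,N_b$, or $\ell$.

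## 3. Upper bound on ISR

### 3.1. ISR

The output of a beamformer $v\ne0$ has

$$\mathrm{ISR}(v)=\frac{\sum_t\sigma_t^2\,v^H\mathbf M_tv}{\sum_t\sigma_t^2\,|v^Ha_t|^2}.$$

Since $\sigma_t^2v^H\mathbf M_tv=\min_{z\in\mathbb C}(v-zw)^H\mathbf C_t(v-zw)$, the assumptions give

$$\mathrm{ISR}(v)\ge K^{-2}\sin^2\angle(v,w)\quad(v\ne0),\qquad \mathrm{ISR}(v)\le4K^2|v-w|^2\quad(v\in\mathcal W). \tag{3}$$

Both inequalities also hold on each block separately.

### 3.2. Differences of products

The following lemma transfers roughness through nonlinear relations such as (1).

**Lemma 1.** *Let $f,g$ be scalar sequences bounded by a constant. For every admissible $\ell$ and every $\varepsilon>0$,*

$$\|\Delta_k^r(gf)_t-g_t\Delta_k^rf_t\|\le\varepsilon[f]+C_\varepsilon([g]+\delta^r). \tag{4}$$

*Consequently, $[gf]\lesssim[f]+[g]+\delta^r$. If $|g_t|\gtrsim1$, then $[1/g]\lesssim[g]+\delta^r$.*

*Proof.* We first show that, for $1\le j\le r$ and $k\le\ell$,

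$$\sum_{t\le T-jk}|\Delta_k^jf_t|^{2r/j}\lesssim\sum_{t\le T-rk}|\Delta_k^rf_t|^2+T(k/T)^{2r}. \tag{5}$$

Only $j<r$ needs proof. Relabel the values on one residue class modulo $k$ as $f_0,\dots,f_{m-1}$, where $m\asymp T/k$. Let $P_n$ be the polynomial of degree less than $r$ that interpolates them at $n,\dots,n+r-1$. Fix a smooth function $\vartheta$ that equals $0$ near $0$ and $1$ near $1$. Define

$$F(x)=P_n(x)+\vartheta(x-n)\{P_{n+1}(x)-P_n(x)\}$$

on $[n,n+1]$ for $n<m-r$, and put $F=P_{m-r}$ on $[m-r,m-1]$.

The difference $P_{n+1}-P_n$ equals $\Delta_1^rf_n$ times a fixed polynomial in $x-n$. Hence $F$ is a bounded smooth interpolant with $\int|F^{(r)}|^2\lesssim\sum_n|\Delta_1^rf_n|^2$.

The Gagliardo-Nirenberg inequality on $[0,1]$ states [14] that

$$\|G^{(j)}\|_{L^{2r/j}}\lesssim\|G\|_\infty^{1-j/r}\|G^{(r)}\|_{L^2}^{j/r}+\|G\|_\infty .$$

After rescaling, it gives $\int|F^{(j)}|^{2r/j}\lesssim\int|F^{(r)}|^2+m^{1-2r}$. Also, $|\Delta_1^jf_n|\le\int_n^{n+j}|F^{(j)}|$. Summation over $n$ and the $k$ residue classes proves (5).

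By the Leibniz rule, the array on the left of (4) equals

$$\sum_{j=1}^r\binom rj\Delta_k^jg_t\;\Delta_k^{r-j}f_{t+jk}.$$

The term $j=r$ has norm $O([g])$. For $j<r$, Young's inequality gives

$$|\Delta_k^jg|^2|\Delta_k^{r-j}f|^2\le\varepsilon'|\Delta_k^{r-j}f|^{2r/(r-j)}+C_{\varepsilon'}|\Delta_k^jg|^{2r/j}.$$

Averaging and applying (5) proves (4), and the product bound follows. For the reciprocal, take $f=1/g$ in (4) and absorb $\varepsilon[1/g]$ into the left-hand side. ∎

### 3.3. Contrast function

We measure the roughness of a competing trajectory after clearing its denominators:

$$W_{t,k}(u,v)=\Big(\prod_{j=0}^rv^H\mathbf C_{t+jk}v\Big)\,\Delta_k^r\{u^Ha_t(v)\}.$$

This expression is linear in each of the $r+1$ vectors $\mathbf C_{t+jk}v$. The product in parentheses is real and of order one on $\mathcal W$. Our contrast is

$$q(u,v)=\operatorname{Re}\langle W(u,v)^2\rangle .$$

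The square is taken *without conjugation*, which will make it estimable from one sample per block. It need not be positive, so we must show that it detects an incorrect beamformer.

**Lemma 2.** *Let $v=w+hu\in\mathcal W$ with $h>0$ and $u\in\mathcal U$. Put $b=\eta_\ell+h\delta^r$. Then $\|W(u,w)\|\lesssim b$, and*

$$q(u,v)-q(u,w)\ge c\{\|W(u,v)\|^2+h^2\omega_\ell^2\}-Cb^2 .$$

*Proof.* The first claim follows from $a_t(w)=a_t$, and it gives $|q(u,w)|\lesssim b^2$. Define the bounded sequences

$$\alpha_t=u^Ha_t,\quad g_t=v^Ha_t=1+h\alpha_t,\quad \mu_t=u^H\mathbf M_tu,\quad \psi_t=\frac{\mu_t}{|g_t|^2+h^2\mu_t}.$$

Since $\mathbf M_tw=0$,

$$u^Ha_t(v)=\frac{\bar g_t\alpha_t+h\mu_t}{|g_t|^2+h^2\mu_t}=\alpha_t-\frac{h\alpha_t^2}{g_t}+\frac{h\psi_t}{g_t}. \tag{6}$$

By Lemma 1, the $r$th difference of (6) equals $X+Y$, where

$$X=hg_t^{-1}\Delta_k^r\psi_t,\qquad \|Y\|\le\varepsilon h[\psi]+C_\varepsilon b .$$

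The sequence $\psi$ is real, and (A2) implies $|\arg g_t|\le\pi/6$. Therefore $\operatorname{Re}X^2\ge|X|^2/2$, and

$$\operatorname{Re}(X+Y)^2\ge|X|^2/4-5|Y|^2 . \tag{7}$$

With $\varepsilon$ small, we obtain

$$q(u,v)\ge ch^2[\psi]^2-Cb^2,\qquad \|W(u,v)\|\lesssim h[\psi]+b .$$

Finally, $\mu=\psi|g|^2/(1-h^2\psi)$, and the denominator is bounded away from zero. Lemma 1 gives $h\omega_\ell\le h[\mu]\lesssim h[\psi]+b$. These inequalities together prove the claim. ∎

Let $\widehat W$ and $\hat q$ be obtained by inserting the block sample covariances $\widehat{\mathbf C}_t$. The fourth-moment formula for circular Gaussian vectors gives, for any vectors $p,p'$,

$$\mathrm E[(p^H\widehat{\mathbf C}_tv)(p'^H\widehat{\mathbf C}_tv)]=(1+N_b^{-1})(p^H\mathbf C_tv)(p'^H\mathbf C_tv).$$

By multilinearity and the independence of the blocks,

$$\mathrm E\widehat W=W,\qquad \mathrm E\widehat W^2=\kappa W^2,\qquad \kappa=(1+N_b^{-1})^{r+1}. \tag{8}$$

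Thus the sampling noise causes no additive bias, even for $N_b=1$. We compare two distinct candidates through

$$D_\ell(v,v')=\hat q(u,v)-\hat q(u,v'),\qquad u=\frac{v-v'}{|v-v'|}.$$

This statistic is antisymmetric because $\hat q$ is even in $u$.

**Lemma 3.** *There is a random variable $Z_\ell\ge0$ with $(\mathrm EZ_\ell^p)^{1/p}\le Cp^{2r+2}$ for all $p\ge2$ and the following property. Simultaneously for all $v\in\mathcal W$ with $h=|v-w|>0$,*

$$D_\ell(v,w)\ge ch^2\omega_\ell^2-C(\eta_\ell^2+h^2\delta^{2r})-\frac{Z_\ell^2}N-\frac{Z_\ell h}{\sqrt{NN_b}} . \tag{9}$$

*Proof.* Expand $W=\sum_\nu m_\nu W_\nu$ in finitely many monomials $m_\nu$ in $\bar u,v,\bar v$. Likewise, write $\xi=\widehat W-W=\sum_\nu m_\nu\xi_\nu$.

Each entry of $\xi_\nu$ is a finite sum of products over distinct blocks, with at least one factor taken from some $\widehat{\mathbf C}_t-\mathbf C_t$. It is therefore centered and has fourth moment $O(N_b^{-2})$. By (8),

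$$\widehat W^2-\kappa W^2=2W\xi+(\xi^2-\mathrm E\xi^2).$$

For fixed $k$, an entry shares blocks with at most $2r+1$ entries. We apply Jensen's inequality to the average over $k$. For every deterministic array $F$, this gives

$$\mathrm E|\langle F\xi_\nu\rangle|^2\lesssim\frac{\|F\|^2}{N},\qquad \mathrm E|\langle\xi_\nu\xi_{\nu'}-\mathrm E\xi_\nu\xi_{\nu'}\rangle|^2\lesssim\frac1{NN_b}.$$

Take an orthonormal basis $(F_i)$ of the span of the arrays $W_\nu$. Its size is bounded. Put

$$Z=\sqrt N\sum_{i,\nu}|\langle F_i\xi_\nu\rangle|+\sqrt{NN_b}\sum_{\nu,\nu'}|\langle\xi_\nu\xi_{\nu'}-\mathrm E\xi_\nu\xi_{\nu'}\rangle| .$$

Uniformly on $\mathcal U\times\mathcal W$, we have $|\langle W\xi\rangle|\lesssim Z\|W\|/\sqrt N$. The function $\langle\xi^2-\mathrm E\xi^2\rangle$ is Lipschitz in $v$ with constant $O(Z/\sqrt{NN_b})$. Hence

$$D_\ell(v,w)\ge\kappa\{q(u,v)-q(u,w)\}-\frac{CZ}{\sqrt N}\{\|W(u,v)\|+b\}-\frac{CZh}{\sqrt{NN_b}}.$$

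Lemma 2 and Young's inequality give (9), with $Z_\ell$ a constant multiple of $Z$.

A polynomial of degree $m$ in Gaussian variables has $L^p$ norm at most $(p-1)^{m/2}$ times its $L^2$ norm [15, Ch. 5]. The polynomials defining $Z$ have degree at most $4r+4$, which gives the moment bound. ∎

### 3.4. Estimator

Suppose that a relation "beats" is given on $\mathcal W$, and that no two candidates beat each other. Following [11], set

$$\operatorname{rad}(v)=\sup\{|v-v'|:v'\in\mathcal W,\ v\text{ does not beat }v'\}.$$

Select $\hat w$ with radius within $1/N$ of the infimum. Our relations are semialgebraic, so the selection can be made measurable. One of $w,\hat w$ fails to beat the other, and therefore

$$|\hat w-w|\le\operatorname{rad}(w)+1/N . \tag{10}$$

Let $\hat w_\ell$ be the estimator for which $v'$ beats $v$ when $D_\ell(v,v')>0$.

**Theorem 1.** *There is a constant $C_0$ such that, for every mixture satisfying (A1) and (A2) and every admissible $\ell$ with $\omega_\ell\ge C_0\delta^r$,*

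$$\mathrm E[\mathrm{ISR}(\hat w_\ell)]\lesssim\frac{\eta_\ell^2}{\omega_\ell^2}+\frac1{N\omega_\ell^2}+\frac1{NN_b\,\omega_\ell^4}. \tag{11}$$

*Proof.* For large $C_0$, the first term of (9) absorbs $Ch^2\delta^{2r}$. If $w$ does not beat $v$, it follows that

$$h^2\lesssim\frac{\eta_\ell^2}{\omega_\ell^2}+\frac{Z_\ell^2}{N\omega_\ell^2}+\frac{Z_\ell^2}{NN_b\,\omega_\ell^4}.$$

Now use (10), (3), $\mathrm EZ_\ell^2\lesssim1$, and $\omega_\ell\lesssim1$. ∎

## 4. Minimax ISR

### 4.1. Least favorable mixtures

We construct a variance profile from two parts. The slow part can be mistaken for motion, and the fast part is too weak to be located.

Fix a prime $P$ with $r<P\le2r$. A *pattern* is a sequence $\chi$ with $\chi_t\in\{-1,1\}$ when $P$ divides $t$, and $\chi_t=0$ otherwise.

**Lemma 4.** *Let $0\le\gamma\le r$ and $1/T\le\delta_*\le1$, with $\delta_*=1/T$ if $\gamma=r$. There are a real sequence $f$ and a number $0\le\zeta\lesssim\delta_*^\gamma$ such that $|f_t|+\zeta\le(K-1)/(8K)$ and*

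$$|\Delta_k^rf_t|\lesssim\min\{\delta^\gamma,\ \delta^r\delta_*^{\gamma-r}\}\qquad(k\le\ell), \tag{12}$$

$$[f+\zeta\chi]_{\ell,J}\gtrsim\delta^\gamma+\delta_*^\gamma . \tag{13}$$

*These hold for every admissible $\ell$, every pattern, and every interval with $|J|\ge8r\ell$. The constants depend only on $r,\gamma,K$.*

*Proof.* It suffices to construct bounded $f$ and $\zeta$, and then multiply both by a small constant. For $\gamma=r$, take $f_t=(t/T)^r$ and $\zeta=0$.

If $P\mid t$ and $P\nmid k$, then $|\Delta_k^r\chi_t|=1$. Such pairs form a fixed fraction of all pairs, so $[\chi]_{\ell,J}\gtrsim1$. For $\gamma=0$, we may thus take $f=0$ and $\zeta=1$.

For $0<\gamma<r$, choose a large integer $\Lambda$ and put

$$\ell_j=\Lambda^j\lceil T\delta_*\rceil,\qquad \zeta=(\ell_0/T)^\gamma,\qquad f_t=\sum_{j\ge1:\ \ell_j\le T}(\ell_j/T)^\gamma\cos(t/\ell_j).$$

The $r$th differences of the $j$th term are bounded by $(\ell_j/T)^\gamma\min(2,\ell/\ell_j)^r$. Summing the geometric series gives (12). We check (13) in three cases.

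- Let $\ell\le\ell_0$. The pattern contributes at least $c\zeta$, while $f$ contributes at most $C\Lambda^{\gamma-r}\zeta$.
- Let $\ell=\ell_j$ with $j\ge1$. For $k\ge\ell/2$, the difference of the $j$th term is a sinusoid of amplitude at least $c\delta^\gamma$. It is sampled at $7\ell$ or more consecutive points, so it contributes at least $c\delta^\gamma$. The other terms and the pattern contribute at most $C(\Lambda^{-\gamma}+\Lambda^{\gamma-r})\delta^\gamma$.
- Let $\ell_j<\ell<\ell_{j+1}$. Then $[\cdot]_{\ell,J}^2\ge\Lambda^{-1}[\cdot]_{\ell_j,J}^2$ by definition.

In the first two cases, $c$ and $C$ do not depend on $\Lambda$. A sufficiently large fixed $\Lambda$ proves (13). ∎

Put $p_t=1+f_t$ and $\rho_t=p_t+\zeta\chi_t$. For small real $\theta$, define

$$w_\theta=e_1+\theta e_2,\qquad \mathbf B_t=\operatorname{diag}(p_t^{-1}-\theta^2,1,\dots,1),\qquad \mathbf C_t^{-1}=\mathbf B_t^{-1}+\zeta\chi_tw_\theta w_\theta^H . \tag{14}$$

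We have $w_\theta^H\mathbf B_tw_\theta=1/p_t$. With $a_t=p_t\mathbf B_tw_\theta$, the matrix inversion lemma gives $\mathbf C_t=\mathbf B_t+(\rho_t^{-1}-p_t^{-1})a_ta_t^H$. Hence (14) is a mixture with separating vector $w_\theta$ and

$$a_t=e_1+p_t(\theta e_2-\theta^2e_1),\qquad \sigma_t^2=\rho_t^{-1},\qquad u^H\mathbf M_tu=\rho_t-\theta^2|u_2|^2p_t\rho_t\quad(u\in\mathcal U). \tag{15}$$

It satisfies (A1) and (A2) when $|\theta|$ is below a constant.

**Lemma 5.** *Draw the signs of the pattern independently and uniformly. The squared Hellinger distance between the resulting laws of one block under $\theta$ and $-\theta$ is at most $C\theta^2\min\{N_b\zeta^2,N_b^2\zeta^4\}$.*

*Proof.* Only blocks with $\chi_t\ne0$ matter. Whiten them by $\mathbf B_t$, which is common to both hypotheses. The precision matrices become $\mathbf I+\varphi\,n_\pm n_\pm^H$, where

$$n_\pm=p_t^{1/2}\mathbf B_t^{1/2}w_{\pm\theta},\qquad \varphi=\zeta\chi_t/p_t .$$

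The $n_\pm$ are unit vectors with inner product $1-2p_t\theta^2$. Thus $\nu=1-|n_+^Hn_-|^2\lesssim\theta^2$. The variable $\varphi$ is symmetric, and $\varphi_0=|\varphi|\asymp\zeta$ is at most $1/7$.

For fixed $\varphi$, the Kullback-Leibler divergence equals $N_b\nu\varphi^2/(1+\varphi)$. Convexity gives the first bound. It remains to prove the second when $N_b\varphi_0^2\le1$.

Relative to the standard Gaussian law, the two mixture densities are

$$G_\pm=\mathrm E_\varphi\Big[(1+\varphi)^{N_b}\exp\Big(-\varphi\sum_{i=1}^{N_b}|n_\pm^Hx_i|^2\Big)\Big]\ge(1-\varphi_0^2)^{N_b/2}\gtrsim1,$$

by the arithmetic-geometric mean inequality. The squared Hellinger distance is therefore at most a constant times

$$\int(G_+-G_-)^2=2\,\mathrm E\big[(1-Y)^{-N_b}-(1-(1-\nu)Y)^{-N_b}\big]. \tag{16}$$

Here $Y=\varphi\varphi'/\{(1+\varphi)(1+\varphi')\}$, and $\varphi'$ is an independent copy of $\varphi$. Identity (16) follows by Gaussian integration from

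$$\det(\mathbf I+\varphi n_+n_+^H+\varphi'n_-n_-^H)=(1+\varphi)(1+\varphi')-(1-\nu)\varphi\varphi'$$

and its counterpart with $n_+=n_-$.

We have $|Y|\le2\varphi_0^2$ and $\mathrm EY=\varphi_0^4/(1-\varphi_0^2)^2$. For $0\le y\le1$, it follows that

$$\frac{d}{dy}\mathrm E(1-yY)^{-N_b}=N_b\mathrm EY+O(N_b^2\mathrm EY^2)=O(N_b^2\varphi_0^4).$$

So (16) is $O(\nu N_b^2\varphi_0^4)$. ∎

### 4.2. The resulting bound

For $\gamma<\beta$, define the critical time scale

$$\delta_*=\max\big\{T^{-1},\ N^{-1/(2\beta)},\ (NN_b)^{-1/(2\beta+2\gamma)}\big\}. \tag{17}$$

**Theorem 2.** *Let $0<\beta\le r$ and $\gamma\ge0$, and let $c_0>0$ be sufficiently small in terms of $r,\beta,\gamma,K$. For all $T\ge8r$ and $N_b\ge1$,*

$$\inf_{\hat w}\sup_{\mathcal P(\beta,\gamma)}\mathrm E[\mathrm{ISR}(\hat w)]\asymp\begin{cases}T^{-2(\beta-\gamma)}+N^{-\frac{\beta-\gamma}\beta}+(NN_b)^{-\frac{\beta-\gamma}{\beta+\gamma}},&\gamma<\beta,\\[2pt]1,&\gamma\ge\beta.\end{cases}$$

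*The infimum is over all estimators, biased or not. The upper bound holds for every $c_0>0$.*

*Proof of the upper bound.* The ISR is bounded on $\mathcal W$, so we may assume that $\gamma<\beta$ and that $\delta_*$ is small. Then $\ell_*=\lceil T\delta_*\rceil$ is admissible and has $\delta\asymp\delta_*$. Theorem 1 applies because $\gamma<r$. By (2) and (17), each term of (11) is $O(\delta_*^{2(\beta-\gamma)})$, which is the stated order.

*Proof of the lower bound.* For $\gamma\ge\beta$, the class contains $\mathcal P(\beta,\beta)$. In that case, replace $\gamma$ by $\beta$ and set $\delta_*=1/T$. In all cases, use (14) with

$$\theta=\pm c_1\delta_*^{\beta-\gamma},$$

where $c_1$ is a small constant. The constants in the following estimates do not depend on $c_0$ or $c_1$.

By (12) and (15),

$$\eta_\ell\lesssim c_1\delta_*^{\beta-\gamma}\min\{\delta^\gamma,\delta^r\delta_*^{\gamma-r}\}\le c_1\delta^\beta .$$

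By (12), (13), (15), and Lemma 1,

$$\omega_\ell\ge[\rho]-\theta^2[p\rho]\ge(c-Cc_1^2)(\delta^\gamma+\delta_*^\gamma).$$

For small $c_1$ and $c_0$, both mixtures belong to the class for every pattern.

Suppose that $\delta_*>1/T$, and draw the pattern at random. The blocks remain independent, and squared Hellinger distance is subadditive over products. By Lemma 5 and (17), its value for the whole record is at most

$$Cc_1^2\min\{N\delta_*^{2\beta},\ NN_b\delta_*^{2\beta+2\gamma}\}=Cc_1^2 .$$

Suppose instead that $\delta_*=1/T$. Fix one pattern, replace $p_t$ by $\rho_t$ in (14), and omit the rank-one term. Then (15) holds with $p=\rho$, and the bound on $\omega_\ell$ is unchanged. The bound on $\eta_\ell$ increases by at most $C|\theta|\zeta\lesssim c_1T^{-\beta}\le c_1\delta^\beta$. Both mixtures are again in the class. Now they have identical laws, because $\mathbf B_t$ depends only on $\theta^2$.

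In either case, the total variation distance is at most $1/2$ for small $c_1$. Every $v\ne0$ satisfies

$$\sin^2\angle(v,w_\theta)+\sin^2\angle(v,w_{-\theta})\gtrsim\theta^2 .$$

Put $v=\hat w$ and integrate against the minimum of the two densities. By (3), the worst-case risk is at least $c\theta^2$. ∎

### 4.3. Unknown smoothness and roughness

The scale $\ell_*$ depends on $\beta$ and $\gamma$. We can avoid choosing it by giving priority to the finest scale at which a comparison is significant. Put

$$z=(\log N)^{2r+3},\qquad \tau(h)=\frac{z^2}N+\frac{zh}{\sqrt{NN_b}} .$$

Say that $v'$ beats $v$ if $|D_\ell(v,v')|>\tau(|v-v'|)$ for some admissible $\ell$, and $D_\ell(v,v')>0$ at the smallest such $\ell$. Let $\tilde w$ be the corresponding estimator from Section 3.4. It uses only the data, $r$, and $\mathcal W$.

**Theorem 3.** *For every $0\le\gamma<\beta\le r$ and all $L,c_0>0$,*

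$$\sup_{\mathcal P(\beta,\gamma)}\mathrm E[\mathrm{ISR}(\tilde w)]\lesssim(\log N)^{4r+6}\,\delta_*^{2(\beta-\gamma)} .$$

*Proof.* We may assume that $\delta_*$ is small, so $N$ is large. Apply Markov's inequality with $p=2\log N$ in Lemma 3, followed by a union bound. With probability at least $1-1/N$, all $Z_\ell$ are at most $z/2$. On this event, (9) gives

$$D_\ell(v,w)\ge ch^2\delta^{2\gamma}-C\delta^{2\beta}-\tau(h)/2$$

for all $v$ and $\ell$. Let $h\ge Az\delta_*^{\beta-\gamma}$, where $A$ is a large constant.

By (17), $\tau(h)\le z^2\delta_*^{2\beta}+zh\delta_*^{\beta+\gamma}$. Hence $D_{\ell_*}(v,w)>\tau(h)$.

If $\ell<\ell_*$, then $1/T\le\delta<\delta_*$. The maximum in (17) is then attained by its second or third entry, so

$$\delta^{2\beta}\le\delta_*^{2\beta}\le\frac1N+\frac{\delta_*^{\beta-\gamma}}{\sqrt{NN_b}}\le\frac{\tau(h)}z .$$

For large $N$, this gives $D_\ell(v,w)\ge-\tau(h)$.

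The first significant comparison therefore favors $w$, and $\operatorname{rad}(w)\le Az\delta_*^{\beta-\gamma}$. Apply (10) and (3). The exceptional event contributes $O(1/N)$, which is within the bound. ∎

### 4.4. Time-variant separating vector

We now let the separating vector move as well. Take $N_b=r=1$, so that $T=N$. The class $\mathcal Q(\gamma)$ is defined by three conditions.

- There are vectors $w_t$ with $w_t^Ha_t=1$ and $\mathbf M_tw_t=0$. Assumptions (A1) and (A2) hold, with every $w_t\in\mathcal W$.
- Both vectors have bounded speed: $|a_{t+1}-a_t|\le L/N$ and $|w_{t+1}-w_t|\le L/N$.
- Roughness holds locally: $[u^H\mathbf Mu]_{\ell,J}\ge c_0\delta^\gamma$ for all $u\in\mathcal U$, all $\ell$, and all intervals with $|J|\ge8\ell$.

An estimator is now a sequence $(\hat w_t)$. Its loss $\overline{\mathrm{ISR}}$ is the time average of the ISRs of the individual samples.

**Theorem 4.** *For $0\le\gamma<1$, sufficiently small $c_0>0$, and $N\to\infty$,*

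$$\inf_{(\hat w_t)}\sup_{\mathcal Q(\gamma)}\mathrm E\big[\overline{\mathrm{ISR}}\big]\asymp N^{-\frac{2(1-\gamma)}{3+\gamma}} .$$

*Proof.* In this proof, put

$$\delta_*=N^{-1/(3+\gamma)},\qquad \epsilon=\delta_*^{1-\gamma},\qquad \ell_*=\lceil N\delta_*\rceil .$$

Cut the record into pieces with lengths between $8\ell_*$ and $16\ell_*$. Group consecutive pieces into windows of length $n\asymp N\epsilon$.

*Upper bound.* Work in one window at the scale $\ell_*$, so that $\delta\asymp\delta_*$. The candidates are sequences in $\mathcal W$ with steps at most $L/N$. For two candidates, put

$$h=\max_t|v_t-v_t'|,\qquad u_t=(v_t-v_t')/h .$$

Define $D(v,v')$ by averaging within the window, using $u_t,v_t,v_t'$ in the entry $(t,k)$. Select a candidate as in Section 3.4, with the maximum distance.

Take $v'=(w_t)$ and $h\ge A\epsilon$, with $A$ large. Then $1/2\le|u_t|\le1$ throughout the window, and $|u_{t+1}-u_t|\le2L/(Nh)$. The map $v\mapsto a_t(v)$ is uniformly Lipschitz near $\mathcal W$. Hence $W_{t,k}(u_t,w_t)=O(\delta)$.

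Apply (6), which does not require $|u|=1$, at time $t$ to $v_t$. Apply it at time $t+k$ to $w_{t+k}+hu_t=v_t+O(\delta)$. The two values of $\alpha$ differ by $O(\delta)$, and so do the two values of $g$. The derivative of $\psi$ with respect to $\mu$ is of order one. Therefore

$$W_{t,k}(u_t,v_t)=\lambda_{t,k}\,hg_t^{-1}\,u_t^H(\Delta_k\mathbf M_t)u_t+O(\delta),$$

where $\lambda_{t,k}\asymp1$ is real and $g_t=v_t^Ha_t$.

Use (7), and discard the nonnegative terms for which $t$ and $t+k$ lie in different pieces. Freezing $u_t$ within a piece changes $h\,u_t^H(\Delta_k\mathbf M_t)u_t$ by $O(\delta)$. Local roughness and (8) give

$$\mathrm E D(v,w)\ge ch^2\delta^{2\gamma}-C\delta^2 .$$

Expanding in finitely many real monomials $m_\nu$, we can write

$$D-\mathrm ED=\frac1n\sum_{\nu,t}b_{t\nu}X_{t\nu},\qquad b_{t\nu}=m_\nu(u_t,v_t)-m_\nu(u_t,w_t).$$

The centered variables $X_{t\nu}$ are averages over $k$ and do not depend on the candidate. By the dependence argument in Lemma 3, their partial sums $S_{j\nu}$ have second moments $O(n)$. Moreover,

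$$|b_{t\nu}|\lesssim h,\qquad |b_{t+1,\nu}-b_{t\nu}|\lesssim h|u_{t+1}-u_t|+1/N\lesssim h/n .$$

Summation by parts gives $|D-\mathrm ED|\lesssim Zh/\sqrt n$ simultaneously for all these candidates, where

$$Z=n^{-1/2}\sum_\nu\Big(|S_{n\nu}|+\frac1n\sum_j|S_{j\nu}|\Big),\qquad \mathrm EZ^2\lesssim1 .$$

Since $\sqrt n\,\delta^{2\gamma}\asymp1/\epsilon$, the true sequence has radius $O((1+Z)\epsilon)$. By (10) and (3), the risk in each window is $O(\epsilon^2)$.

*Lower bound.* Use Lemma 4 with the present $\delta_*$ and a random pattern. On each window $J$, replace $\theta$ in (14) by

$$\theta_t=\pm c_1\operatorname{dist}(t,\mathbb Z\setminus J)/N,$$

with one free sign per window. Then $|\theta_t|\lesssim c_1\epsilon$, and its steps are at most $2c_1/N$.

By (12), $|p_{t+1}-p_t|\lesssim1/(N\epsilon)$. Thus (15) satisfies both speed limits for small $c_1$. At any scale $\delta$, we have $|\Delta_k(\theta^2p\rho)_t|\lesssim c_1^2(\delta^\gamma+\delta_*^\gamma)$ for $k\le\ell$. Together with (13), this gives local roughness.

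By Lemma 5, changing the sign on one window gives a squared Hellinger distance of at most

$$Cnc_1^2\epsilon^2\zeta^4\lesssim c_1^2N\delta_*^{3+\gamma}=c_1^2 .$$

On a fixed fraction of that window, $|\theta_t|\gtrsim c_1\epsilon$. Apply the last step of the proof of Theorem 2 to each window, and average over all signs. The average risk is at least $c\epsilon^2$. ∎

## 5. Evaluation of the bounds

The three terms in Theorem 2 have different origins.

- The first is an ambiguity that remains even when all block covariances are known exactly. Longer blocks cannot remove it.
- The second balances the curvature of the trajectory against the term $1/(N\omega_\ell^2)$ in (11). That term plays the role of the Cramér-Rao-induced bound of [7].
- The third comes from fluctuations that are too weak to be located within a block. For $\gamma>0$ and bounded $N_b$, it dominates the second.

The following table compares the minimax orders for $N_b=1$ and $0\le\gamma<1$.

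| Separating vector | Mixing vector | Minimax ISR | $\gamma=0$ | $\gamma=1/2$ |
|---|---|---|---|---|
| bounded speed | bounded speed | $N^{-2(1-\gamma)/(3+\gamma)}$ | $N^{-2/3}$ | $N^{-2/7}$ |
| constant | $\beta=r=1$ | $N^{-(1-\gamma)/(1+\gamma)}$ | $N^{-1}$ | $N^{-1/3}$ |
| constant | $\beta=r=2$ | $N^{-(2-\gamma)/(2+\gamma)}$ | $N^{-1}$ | $N^{-3/5}$ |

Two special cases connect these results to CvxCSV. First, linear blending has $\eta_\ell=0$ for $r=2$. If $\omega_\ell\ge C_0\delta^2$ at a time scale bounded away from zero, Theorem 1 gives the order $N^{-1}$ for every block length. Second, for $\gamma=0$ and bounded $N_b$, the same order holds for every $\beta\ge1/2$. In this case, a parametric model of the motion is not needed for the parametric rate.

## 6. Conclusion

For well-conditioned Gaussian mixtures with a coarsely designated SOI, we have determined the minimax order of the ISR when the trajectory is unknown. With a constant separating vector, uniformly consistent extraction is possible exactly when the roughness exponent of the power ratio is below the smoothness exponent of the trajectory. One sample per position is sufficient. At bounded speed and under local roughness, the separating vector may also move, at the cost of a slower rate.

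The results concern orders of magnitude for a fixed number of sensors. The estimators solve a nonconvex min-max problem, and we do not claim a fast implementation. Practical algorithms, sharp constants, and moving separating vectors of general smoothness remain open.
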